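# PAC Rank Elicitation for Plackett-Luce: A Counting Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the sample complexity theorem of Szörényi, Busa-Fekete, Paul and Hüllermeier for PLPAC, an algorithm that finds a near-optimal item from pairwise comparisons under a Plackett-Luce model. The cost of each round is charged to the weaker half of the active items, and an item that has been charged often enough is either discarded or returned. This one count replaces the halving phases and the separate final stage of the original analysis. It also gives the stated number of QuickSort calls for the budget named in the theorem. For the smaller budget in the published pseudocode, the sample bound still holds, but we show that the number of calls needs an extra logarithmic factor. A short proof of the companion theorem on full rankings is included.

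## 1 Introduction

In the dueling bandits setting, a learner chooses pairs among $M$ items and observes noisy comparisons. For comparisons that follow a Plackett-Luce (PL) model, Szörényi et al. [1] proposed choosing the pairs by a truncated QuickSort. Their main guarantee [1, Theorem 3] says that the resulting algorithm, PLPAC, finds an $\epsilon$-optimal item with probability at least $1-\delta$ from $\mathcal O(M\Delta^{-2}\log\frac{M}{\Delta\delta})$ comparisons, where $\Delta$ is a gap parameter.

The original proof has three parts. First, truncated QuickSort is shown to be unbiased by completing its recursion tree and applying a theorem of Ailon [2] twice. Second, time is divided into phases in which the active set halves, which requires tracking the items that leave its weaker half during a phase. Third, a separate argument covers the stage in which only near-optimal items remain.

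In this paper, the first part reduces to an identity for a single pivot, and the other two reduce to one statement:

> With high probability, no item is in the weaker half of the active set for more than $N=\mathcal O(\Delta^{-2}\log\frac M{\Delta\delta})$ rounds.

The point is that this holds for good items as well as bad ones. A good item in the weaker half is soon certified against all its rivals, and the algorithm stops. Summing over items bounds the total size of the active sets by $2MN$. The only concentration inequality needed is Hoeffding's.

The theorem in [1] specifies a budget of $M-1$ comparisons per call, while the pseudocode there uses $|A|-1$, where $A$ is the active set. We treat both (Section 5), and then turn to full rankings (Section 6). Complete proofs are in the appendices.

## 2 Related Work

The closest work is [1], which contains the only earlier analysis of PLPAC known to us. We take from it the algorithms, the confidence intervals, and the observation that a random pivot separates the best item from any item in the weaker half with constant probability. What we add is a version of this estimate for an arbitrary rival, and the count it makes possible. Bounding the cost item by item is standard for elimination algorithms [3], and Ren et al. [4] use such a count for other PL algorithms.

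Ailon [2] proved that QuickSort preserves the pairwise PL marginals. The pivot identity in Appendix A is the computation underlying that result, and we claim no novelty for it. The cost of QuickSort under inconsistent comparisons is studied in [5, 6, 7]. The two expected-cost estimates we use appear in Acharya et al. [7, Lemmas 10 and 19], and we include their short proofs.

Other algorithms have better guarantees. For example, the knockout tournament of Falahatgar et al. [8] uses $\mathcal O(M\epsilon^{-2}\log\frac1\delta)$ comparisons, and Saha and Gopalan [9] give instance-dependent bounds; see [10] for a survey. These results do not bound the cost of PLPAC.

## 3 Notation and the Plackett-Luce Model

The items are $[M]=\{1,\dots,M\}$ with $M\ge2$, and item $i$ has skill $v_i>0$. Comparisons are independent, and $i$ beats $j$ with probability
$$p_{i,j}=\frac{v_i}{v_i+v_j}.$$
We also put $p_{i,i}=1/2$. Let $i^*$ be an item of largest skill. Item $i$ is *$\epsilon$-optimal* if $i=i^*$ or $p_{i^*,i}<1/2+\epsilon$. A ranking is *approximately most probable* (an AMPR) if it puts $i$ before $j$ whenever $p_{i,j}>1/2+\epsilon$. Both goals are vacuous once $\epsilon\ge1/2$, so we take $\epsilon\in[0,1/2]$ and $\delta\in(0,1)$.

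The confidence radius after $m$ observations is
$$c(m)=\sqrt{\frac1{2m}\log\frac{4M^2m^2}{\delta}},\qquad c(0)=\infty .$$
It decreases in $m$. For $0<x\le1/2$, let $n(x)$ be the least $m$ with $c(m)<x$. Then
$$\frac1{2x^2}\log\frac{4M^2}\delta<n(x)=\mathcal O\Big(\frac1{x^2}\log\frac M{x\delta}\Big).\tag{1}$$

We use the Hoeffding–Azuma inequality [11] in the following form.

**(H)** *Suppose that the decision to make a trial depends only on information already revealed, and that each trial succeeds with conditional probability at least $p$. For $m\ge1$ and $x>0$, the probability that at least $m$ trials are made and the first $m$ contain at most $m(p-x)$ successes is at most $e^{-2mx^2}$.*

## 4 Sampling based on Budgeted QuickSort

A *split* of a set of at least two items draws a uniform pivot $k$ from the set and compares it with every other member. This gives three ordered buckets: the items that beat $k$, the pivot itself, and the items that lost to $k$.

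The procedure $\mathrm{BQS}(A,B)$ splits $A$ and recurses, first on the upper bucket and then on the lower one. It starts a split only while fewer than $B$ comparisons have been spent.¹ A call therefore uses fewer than $B+|A|$ comparisons, and for $B=|A|-1$ it is a single split. The call *orders* $i$ and $j$ if some split puts them in different buckets. We write $i\succ j$ if $i$ is in the higher of the two.

**Proposition 1** ([1, Proposition 2]; [2] for $B=\infty$). *For distinct $i,j\in A$, a call of $\mathrm{BQS}(A,B)$ satisfies*
$$\mathbb P(i\succ j)=p_{i,j}\,\mathbb P(i\text{ and }j\text{ are ordered}).$$

The algorithms below make one call per round. Let $n_{i,j}$ be the number of calls so far that ordered $i$ and $j$, and let $\widehat p_{i,j}$ be the fraction of these with $i\succ j$ (zero if there are none). Put
$$c_{i,j}=c(n_{i,j}),\qquad L_{i,j}=\widehat p_{i,j}-c_{i,j},\qquad U_{i,j}=\widehat p_{i,j}+c_{i,j}.$$

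**Corollary 2.** *With probability at least $1-\delta/2$, at all times and for all $i\ne j$,*
$$p_{i,j}-2c_{i,j}\le L_{i,j}\le p_{i,j}\le U_{i,j}\le p_{i,j}+2c_{i,j}.\tag{2}$$

Both statements are proved in Appendix A.

¹ The pseudocode in [1] returns a remaining budget of zero on sets of size at most one. We read it as returning the unspent budget, so that $B=\infty$ gives QuickSort, as stated there. Our results on PLPAC hold under either reading.

## 5 The PAC-Item Problem and its Analysis

PLPAC starts with $A=[M]$ and repeats the following round, with budget $B=M-1$ or $B=|A|-1$.

1. Call $\mathrm{BQS}(A,B)$ and update the estimates.
2. Discard from $A$ each $i$ that has $U_{i,j}<1/2$ for some other active $j$.
3. If some $i\in A$ has $L_{i,j}>1/2-\epsilon$ for all $j\in A\setminus\{i\}$, stop and return all such $i$.

### 5.1 Sample Complexity of PLPAC

Define
$$\Delta=\frac12\max\Big\{\epsilon,\ \min_{i\ne i^*}p_{i^*,i}-\frac12\Big\}\le\frac14 .$$
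This is $\min_{i\neq i^*}\Delta_i$ in the notation of [1]. We assume $\Delta>0$, which allows $\epsilon=0$ when the best item is unique.

**Theorem 3** (cf. [1, Theorem 3]). *Let $N=48\,n(\Delta/2)=\mathcal O\big(\Delta^{-2}\log\frac M{\Delta\delta}\big)$. With probability at least $1-\delta$, PLPAC stops, returns only $\epsilon$-optimal items, and satisfies the following bounds.*

- *With budget $M-1$, it makes at most $17N$ calls and $34MN$ comparisons.*
- *With budget $|A|-1$, it makes at most $2MN$ comparisons.*

The proof is the count described in the introduction, and it is given in Appendix B.

### 5.2 The Role of the Budget

The bound of $\mathcal O(N)$ calls is false for the smaller budget.

**Proposition 4.** *With budget $|A|-1$, PLPAC makes at most $4N\lceil\log_2M\rceil$ calls with probability at least $1-\delta$. The factor $\log M$ is necessary: for fixed $\delta$, $\epsilon=0$ and $v_i=M^{-2i}$, we have $N=\mathcal O(\log M)$, but at least $\log^2M$ calls are made with probability tending to $1$ as $M\to\infty$.*

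In this example the comparisons are almost noiseless, and the pivots behave like the records of a random sequence. The details are in Appendix C, which is not needed for Theorem 3.

## 6 The AMPR Problem and its Analysis

In each round, PLPAC-AMPR calls $\mathrm{BQS}([M],B)$ and computes the score bounds
$$\underline b_i=\#\{k\ne i: L_{i,k}>1/2\},\qquad \overline b_i=\#\{k\ne i: U_{i,k}\ge1/2\}.$$
It stops when every pair $i\neq j$ with intersecting intervals $[\underline b_i,\overline b_i]$ and $[\underline b_j,\overline b_j]$ satisfies
$$[L_{i,j},U_{i,j}]\subset(1/2-\epsilon,\,1/2+\epsilon).$$
It then ranks the items by decreasing $\underline b_i$.

The pseudocode in [1] also has an acceleration step that sorts groups of items separately. That step is excluded from the analysis there [1, Remark 10], and we do not analyze it either.

### 6.1 Sample Complexity of PLPAC-AMPR

Let $q_M=2(M+1)H_M-4M$ be the expected cost of noiseless QuickSort, where $H_M$ is the $M$th harmonic number. Assume that
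$$\Delta'=\frac12\max\Big\{\epsilon,\ \min_{i\ne j}\big|p_{i,j}-\tfrac12\big|\Big\}>0.$$

**Theorem 5** (cf. [1, Theorem 4]). *Let $\frac32q_M\le B=\mathcal O(M\log M)$. With probability at least $1-\delta$, PLPAC-AMPR returns an AMPR after at most $6\,n(\Delta'/3)$ calls, and hence after $\mathcal O\big(\frac{M\log M}{\Delta'^2}\log\frac M{\Delta'\delta}\big)$ comparisons.*

No charging is needed here, because each call orders all pairs with probability at least $1/3$ (Appendix D).

## 7 Conclusion and Future Work

The guarantee for PLPAC follows from an identity for one pivot and a bound on how often each item can be charged. The count also determines how the number of calls depends on the choice between the two budgets. We leave open whether a similar count can handle the acceleration step of PLPAC-AMPR.

## A Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* Consider a split of a set containing $i$ and $j$, and condition on the past and on its pivot $k$. If $k\notin\{i,j\}$, the split puts $i$ above $j$ with probability
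$$p_{i,k}\,p_{k,j}=v_i\cdot\frac{v_k}{(v_i+v_k)(v_j+v_k)}.\tag{3}$$
The fraction is symmetric in $i$ and $j$, so the two orders have probabilities in the ratio $v_i:v_j$. This also holds if $k\in\{i,j\}$. At most one split of a call orders the pair, so summing over the splits preserves the ratio. ∎

*Proof of Corollary 2.* Fix an ordered pair $(i,j)$. In each round, first reveal only whether the call orders this pair. If it does, count a trial, whose success is $i\succ j$. By Proposition 1 and (H), the probability that $n_{i,j}$ reaches $m$ with $\widehat p_{i,j}\le p_{i,j}-c(m)$ is at most $\delta/(4M^2m^2)$. Upward deviations are downward deviations for $(j,i)$. The sum over $m$ and over ordered pairs is at most $\pi^2\delta/24<\delta/2$. ∎

## B Proof of Theorem 3

Scale the skills so that $v_{i^*}=1$. At the start of a round, *charge* each item $i\in A$ for which

- **(a)** at least half of the items $k\in A$ have $v_k\ge v_i$, or
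- **(b)** $i=i^*$ and $B\ge8|A|$.

Rule (a) charges at least $|A|/2$ items. Rule (b) never applies with budget $|A|-1$, so it can be skipped for the algorithm as printed in [1].

**Lemma 6.** *If $i$ is charged and $j\in A\setminus\{i\}$, then, given the past, the call orders $i$ and $j$ with probability at least $(v_i+v_j)/8$.*

*Proof.* (a) With probability at least $1/2$, the first pivot $k$ has $v_k\ge v_i$. Such a pivot surely orders the pair if $k\in\{i,j\}$. Otherwise, by (3), it does so with probability
$$(v_i+v_j)\cdot\frac{v_k}{v_i+v_k}\cdot\frac1{v_j+v_k}\ \ge\ \frac{v_i+v_j}4 .$$

(b) The call begins by repeatedly splitting the upper bucket. Run this chain of splits to its end, ignoring the budget. Exactly one split of a set containing both $i^*$ and $j$ either orders them or puts both below its pivot $k$. At each split the first outcome is at least as likely as the second, since $p_{i^*,k}\,p_{k,j}\ge p_{k,i^*}\,p_{k,j}$. So the chain orders the pair with probability at least $1/2$.

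Since $p_{k,l}+p_{l,k}=1$, a split of $a$ items has an upper bucket of expected size $(a-1)/2$. The chain thus has expected cost at most $2|A|\le B/4$, and it exceeds the budget with probability at most $1/4$. This leaves probability at least $1/4\ge(1+v_j)/8$. ∎

*Proof of Theorem 3.* Put $n=n(\Delta/2)$, so that $N=48n$. By (1), $n>32\log(4M^2/\delta)$.

**The good event.** Fix $i\ne j$ with $v_i+v_j\ge1/3$. By Lemma 6, each round in which $i$ is charged and $j$ is active orders the pair with probability at least $1/24$. By (H) with $x=1/48$, the probability that $N$ such rounds occur and at most $n$ of the first $N$ order the pair is at most $e^{-n/24}<\delta/(4M^2)$. Hence, with probability at least $1-\delta$, both (2) and the following hold for all $i\neq j$:

$$\text{if $j$ is active at the $N$th charge of $i$ and } v_i+v_j\ge\tfrac13,\text{ then } 2c_{i,j}<\Delta \text{ after that call.}\tag{4}$$

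The rest of the proof is deterministic on this event.

**Correctness.** We have $U_{i^*,j}\ge p_{i^*,j}\ge1/2$, so $i^*$ is never discarded. A returned item $i\ne i^*$ therefore satisfies $p_{i,i^*}\ge L_{i,i^*}>1/2-\epsilon$.

**No item is charged more than $N$ times.** Suppose that $i$ is not discarded in the round of its $N$th charge. We show that it is returned. First,
$$p_{i,i^*}>1/2-\Delta.\tag{5}$$
This is trivial for $i=i^*$. Otherwise, (2) and (4) with $j=i^*$ give $1/2\le U_{i,i^*}<p_{i,i^*}+\Delta$.

Since $\Delta\le1/4$, (5) gives $v_i>1/3$. So (4) applies to *every* other active $j$, and $L_{i,j}>p_{i,j}-\Delta$.

- If $2\Delta=\epsilon$, then $p_{i,j}-\Delta\ge p_{i,i^*}-\Delta>1/2-\epsilon$ by (5).
- Otherwise, every $k\ne i^*$ has $p_{i^*,k}\ge1/2+2\Delta$. Then (5) forces $i=i^*$, and $p_{i,j}-\Delta>1/2$.

In both cases $i$ passes the stopping test.

**Counting.** Round $t$, with active set $A_t$, charges at least $|A_t|/2$ items. Therefore
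$$\sum_t|A_t|\le2MN.\tag{6}$$
In particular, the algorithm stops. With budget $|A|-1$, round $t$ costs $|A_t|-1$ comparisons, so (6) is the claimed bound.

With budget $M-1$, (6) allows at most $16N$ rounds with $|A_t|\ge M/8$. Every other round charges $i^*$ by rule (b), so there are at most $N$ of those. This gives at most $17N$ calls, each using fewer than $2M$ comparisons. ∎

## C Proof of Proposition 4

*Upper bound.* Work on the good event of Appendix B. The rounds with $2^{l-1}<|A|\le2^l$ involve at most $2^l$ items, and each such round charges more than $2^{l-2}$ of them. There are therefore at most $4N$ such rounds for each $l=1,\dots,\lceil\log_2M\rceil$.

*Lower bound.* Here $\Delta\to1/4$, so $N=\mathcal O(\log M)$. Put $S=\lfloor M^{1/3}\rfloor$ and $m=n(1/2)$. By (1), $4\log M<m=\mathcal O(\log M)$.

Generate the pivots from independent uniform draws $X_1,X_2,\ldots\in[M]$, skipping inactive items. The first $S$ draws lead to at most $SM$ comparisons, and the weaker item wins each with probability at most $M^{-2}$. Outside an event of probability $o(1)$, this part of the run thus agrees with the noiseless run on the same draws. We analyze the noiseless run and condition on $X_1,\dots,X_S$ being distinct, which has probability $1-o(1)$.

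A pair $j<i$ is now ordered only by pivots $k\le i$, and always in favor of $j$. So $i$ stays active as long as fewer than $m$ pivots $k\le i$ have been used. The pair $\{1,2\}$ is ordered at most twice during these draws. Hence items $1$ and $2$ stay active, $L_{1,2}\le1/2$, and $L_{i,1}<0$ for all $i>1$. The algorithm therefore does not stop during the first $S$ draws.

It follows that draw $s\le S$ causes a call whenever $X_s$ is among the $m$ smallest of $X_1,\dots,X_s$. We use the classical fact that the successive relative ranks in a uniform random permutation are independent and uniform. The number of such $s$ is thus a sum of independent indicators with mean
$$\sum_{s\le S}\min\{1,m/s\}\ \ge\ m\log(S/m)\ \ge\ \big(\tfrac43-o(1)\big)\log^2M .$$
Its variance is at most its mean, so Chebyshev's inequality completes the proof. ∎

## D Proof of Theorem 5

**Complete calls.** QuickSort compares each pair at most once, so we may draw all outcomes of a call in advance as a tournament. On any tournament with $a$ vertices, its expected cost is at most $q_a$ [7, Lemma 19].

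To see this, note that any $s$ vertices have total outdegree at most $(a-1)+\dots+(a-s)$, with equality for $s=a$. So the outdegrees are majorized by $(a-1,\dots,0)$, and likewise the indegrees. The sequence $q$ is convex, because $q_{d+1}-q_d=2H_{d+1}-2$ increases. Induction and Karamata's inequality now bound the expected cost by
$$a-1+\frac2a\sum_{d=0}^{a-1}q_d=q_a .$$

By Markov's inequality, each call sorts all of $[M]$ with probability at least $1/3$. Put $\gamma=\Delta'/3$ and $n=n(\gamma)$. By (H) and (1), the probability that $6n$ calls are made and at most $n$ of them are complete is at most $e^{-n/3}<\delta/2$. Exclude this event and assume (2).

**Correctness.** The score $b_i=\#\{k:v_k<v_i\}$ lies in $[\underline b_i,\overline b_i]$. If $p_{i,j}>1/2+\epsilon$, the stopping rule forces the score intervals of $i$ and $j$ to be disjoint. Since $b_i>b_j$, item $i$ is ranked before $j$.

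**Termination.** After $6n$ calls, every radius is below $\gamma$. Write
$$d_{i,j}=p_{i,j}-\tfrac12=\tfrac12\tanh\big(\tfrac12\log(v_i/v_j)\big).$$
As $\tanh$ is increasing, and subadditive on $[0,\infty)$, we have the usual stochastic triangle inequality
$$d_{i,j}\le\max\{d_{i,k},0\}+\max\{d_{k,j},0\}.\tag{7}$$
Consider a pair $i\ne j$ with $d_{i,j}\ge0$.

- If $d_{i,j}\le4\gamma$, then $\epsilon=6\gamma$ by the definition of $\Delta'$. By (2), $[L_{i,j},U_{i,j}]\subset(1/2-\epsilon,1/2+\epsilon)$.
- If $d_{i,j}>4\gamma$, let $k$ be either $j$ or an item counted by $\overline b_j$. Then $d_{k,j}\le2\gamma$ by (2), so $d_{i,k}>2\gamma$ by (7), and $k$ is counted by $\underline b_i$. Thus $\underline b_i\ge\overline b_j+1$, and the score intervals are disjoint.

Every pair meets the stopping condition. Each call uses fewer than $B+M$ comparisons, which gives the sample bound. ∎
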